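\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\AMS}[1]{\par\noindent{\small{AMS Classification\/}: #1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}

\floatstyle{ruled}
\floatname{algorithm}{Algorithm}
\newfloat{algorithm}{htb}{alg}

\title{Scheduling arc shutdowns in arbitrary networks: an approximation scheme for every fixed
  bound on the number of jobs per time period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a capacitated network, each arc from a given set has to be shut for one of $T$ time periods, at
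most $K$ arcs may be shut in the same period, and the total flow from the source to the sink is to
be maximized. This problem is strongly NP-hard already for $K=3$. We prove that for every fixed $K$
it has an efficient polynomial time approximation scheme, with no restriction on the network, the
capacities or the time horizon. For fixed $K$ and fixed accuracy the scheme needs a linear number of
maximum flow computations. It rests on a structural result: arcs that can be shut one at a time
without reducing the maximum flow below $F$ can be partitioned into $O_\eps(K^2\log 2K)$ classes
such that shutting any $K$ arcs of one class leaves a flow of value $(1-\eps)F$. It also follows
that for fixed $K$ the minimum loss of throughput equals $1/K$ times the sum of the losses caused by
the individual jobs, up to a fraction of the outage-free throughput that tends to zero as $T$ grows.
If $K$ is part of the input, no constant approximation ratio is possible unless P${}={}$NP.

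\medskip

\AMS{90B10, 90B35, 68W25}
\end{abstract}

\section*{Introduction}

We study how to time the maintenance of the arcs of a flow network so that as little throughput as
possible is lost. Models of this kind were introduced by Boland \emph{et
  al.}~\cite{boland2013mixed,boland2014scheduling} for the annual maintenance plan of a coal export
chain. A good plan lets jobs hide behind each other: two arcs in series should be shut together,
while two arcs that can substitute for each other should not. The extent to which this is possible
is limited by the number of crews and machines, and Boland, Kalinowski and
Kaur~\cite{boland2016bounded} added to the model a bound $K$ on the number of simultaneous jobs. In
their application $K$ is small.

An instance of their problem, Maximum Flow Arc Shutdown Scheduling (\textsc{MFASS}), consists of a
directed network $N=(V,A,s,t,u)$ with source $s$, sink $t$ and nonnegative integer capacities $u_a$
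(parallel arcs are allowed), a set $J\subseteq A$ of \emph{jobs}, a time horizon $T$ and a job limit
$K$ with $\lvert J\rvert\leqslant KT$. For $S\subseteq A$ let $F(S)$ be the maximum value of an
$s$-$t$ flow when the arcs in $S$ are shut, and put $F_0=F(\varnothing)$ and $F_a=F(\{a\})$. A
\emph{schedule} is a partition of $J$ into possibly empty sets $S_1,\ldots,S_T$ of size at most $K$.
The task is to find a schedule attaining the maximum \emph{throughput}
\[z^*=\max\ \sum_{i=1}^TF(S_i).\]

Without the job limit, shutting all arcs in the same period gives the approximation ratio
$1-1/T$~\cite{boland2014unit}. With the limit there may be outages in every period, and this
argument is not available. It is shown in~\cite{boland2016bounded} that the case $K=2$ reduces to
weighted matching, and that the case $K=3$ is strongly NP-hard. The same paper gives approximation
schemes for series-parallel networks when $T$ is fixed or $K=\lvert J\rvert$, using dynamic
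programming over the series-parallel decomposition. For a related model with time windows and
without a job limit, Abed \emph{et al.}~\cite{abed2019} proved strong inapproximability results.

For general networks and fixed $K\geqslant 3$ we are not aware of any guarantee beyond what follows
from regarding \textsc{MFASS} as a weighted $K$-set packing problem, which yields a ratio of order
$1/K$~\cite{berman2000}. Set packing is APX-hard for $K=3$~\cite{kann1991}, and its hardness grows
almost linearly with $K$~\cite{hazan2006}. Our main result is that the weights $F(S)$ are never rich
enough to reproduce this hardness: \emph{for every fixed $K$, \textsc{MFASS} has an efficient
  polynomial time approximation scheme (EPTAS) on arbitrary networks.} The algorithm sorts the jobs
by the values $F_a$, cuts the sorted list into blocks whose length depends only on $K$ and the
accuracy, and schedules each block optimally. By the strong NP-hardness for $K=3$, there is no fully
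polynomial scheme unless P${}={}$NP.

As in~\cite{boland2016bounded}, we write $\mathcal C$ for the class of all instances and $\mathcal
C^K$ for the instances with job limit $K$. Let $\mathcal C_{\text{pl}}$ be the class of instances
with a planar network. Table~\ref{tab:results} lists our approximation results. Here and below
$0<\eps<1$, and the constants hidden in $O_\eps$ depend only on $\eps$. They are large, and we do
not claim that the algorithms are practical as they stand.
\begin{table}[htb]
\renewcommand{\arraystretch}{1.2}
  \centering
  \begin{tabular}{@{}ll@{}} \toprule
    Instance class & Achievable in polynomial time \\ \midrule
    $\mathcal C^K$, $K$ fixed & $(1-\eps)z^*$ (Proposition~\ref{prop:eptas})\\
    $\mathcal C$ & $(1-\eps)z^*-O_\eps(K^2\log 2K)F_0$ (Proposition~\ref{prop:asymptotic})\\
    $\mathcal C_{\text{pl}}$ & $(1-\eps)z^*-O_\eps(1)F_0$ (Proposition~\ref{prop:asymptotic})\\
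    $\mathcal C^{\lvert J\rvert/2}$, $T=2$ & no constant ratio unless P${}={}$NP
                                             (Proposition~\ref{prop:hardness})\\ \bottomrule
  \end{tabular}
  \caption{Approximation results.}
  \label{tab:results}
\end{table}

We also determine how much can be gained by aligning jobs. For fixed $K$ and $T\to\infty$, uniformly
over all networks and job sets,
\begin{equation}\label{eq:formula}
z^*=TF_0-\frac1K\sum_{a\in J}(F_0-F_a)-o(TF_0).
\end{equation}
So up to the error term, $K$ crews divide the loss of doing the jobs one at a time by $K$, and the
structure of the network matters only through the effects of single outages.
Proposition~\ref{prop:formula} proves this also for non-preemptive jobs of different lengths,
provided that they are short compared to $T$ and the horizon has a small amount of slack.

All positive results are derived from a partition theorem, Proposition~\ref{prop:partition}. The
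closest earlier work we know concerns flows that are prepared for the failure of a single arc. Ahi
\emph{et al.}~\cite{ahi2025} showed that a unit capacity network has $F_0+1$ maximum flows such that
every arc with $F_a=F_0$ is avoided by one of them, and Babarczi \emph{et al.}~\cite{babarczi2014}
obtained a related decomposition for integral flows of value two. For an approximation scheme we
need arbitrary capacities and a bound that does not depend on the flow value.

Section~\ref{sec:partition} contains the partition theorem. In Section~\ref{sec:long} we apply it to
long time horizons, and in Section~\ref{sec:eptas} we analyze the approximation scheme. The hardness
result is proved in Section~\ref{sec:hardness}.

\section{Shutting many arcs at the same time}\label{sec:partition}
In this section we prove the following result.
\begin{proposition}\label{prop:partition}
Let $F\geqslant 0$ be an integer and let $Q$ be a set of arcs with $F_a\geqslant F$ for all $a\in
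Q$. Then $Q$ can be partitioned into at most
\[r=2^{O(\log^2(2/\eps))}K^2\log(2K)\]
classes such that $F(S)\geqslant(1-\eps)F$ for every set $S$ of at most $K$ arcs from the same
class. The partition can be computed in time polynomial in the input size and $1/\eps$.
\end{proposition}
In Section~\ref{subsec:chains} we show how to remove almost all of a given flow from many arcs at
the price of a single one, and in Section~\ref{subsec:general} we apply this repeatedly in residual
networks. Section~\ref{subsec:planar} gives a stronger result for planar networks. Unless other
terminals are named, a \emph{flow} is a nonnegative $s$-$t$ flow. It is \emph{feasible} if it
respects the capacities. In the lemmas of this section the capacities need not be integers.

\subsection{Chains of arcs in a flow}\label{subsec:chains}
The first lemma says that in a large acyclic network in which almost every node passes on one unit
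of flow, some node can send almost a full unit to some other node. The induction in its proof is
modelled on the Simon--Lieb inequality from statistical mechanics~\cite{lieb1980,simon1980}. We put
$\omega(y)=4y\ln(8y)$.
\begin{lemma}\label{lem:pair}
Let $W=(w_{ij})$ be a nonnegative $n\times n$ matrix with $w_{ij}=0$ for $i\geqslant j$. Suppose
that all row and column sums are at most $1$, and that the sum of all entries is at least $n-c$,
where $c\geqslant1$. Regard $w_{ij}$ as the capacity of an arc from $i$ to $j$, and let
$0<\delta<1$. If for all $i<j$ the maximum flow value from $i$ to $j$ is at most $1-\delta$, then
$n\leqslant\omega(c/\delta)$.
\end{lemma}
\begin{proof}
Let $G=(g_{ij})=\sum_{\ell\geqslant0}(1-\delta)^{-\ell}W^\ell$. Then $g_{ij}$ is the total weight of
the paths from $i$ to $j$, where the weight of a path is the product of the numbers
$w_{kl}/(1-\delta)$ over its arcs $(k,l)$. In particular, $g_{ii}=1$, and $g_{ij}=0$ for $i>j$. We
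show $g_{ij}\leqslant1$ by induction on $j-i$. For $i<j$, let $C$ be the set of arcs $(k,l)$ of a
minimum $i$-$j$ cut that satisfy $i\leqslant k<l\leqslant j$. Every path from $i$ to $j$ uses an arc
of $C$, hence
\[g_{ij}\leqslant\sum_{(k,l)\in C}g_{ik}\,\frac{w_{kl}}{1-\delta}\,g_{lj}
\leqslant\sum_{(k,l)\in C}\frac{w_{kl}}{1-\delta}\leqslant1.\]
So all entries of $W^\ell$ are at most $(1-\delta)^\ell$, and $\one^\top W^\ell\one\leqslant
n^2e^{-\delta\ell}$, where $\one$ is the all-ones vector.

On the other hand, the entries of $\one-W\one$ are nonnegative and sum to at most $c$, and the
entries of $\one^\top W^k$ are at most $1$. Therefore
\[\one^\top W^k\one-\one^\top W^{k+1}\one=\one^\top W^k(\one-W\one)\leqslant c\]
for all $k\geqslant0$, which gives $\one^\top W^\ell\one\geqslant n-\ell c$. For $\ell=\lfloor
n/(2c)\rfloor$ the two estimates imply $n/2\leqslant n^2e^{-\delta\ell}$, that is,
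$\ell\leqslant\ln(2n)/\delta$. With $y=c/\delta$ and the inequality $1+\ln\xi\leqslant\xi$ we obtain
\[n\leqslant2c(\ell+1)\leqslant2y\bigl(1+\ln(2n)\bigr)
=2y\left(1+\ln\frac{n}{4y}+\ln(8y)\right)\leqslant\frac n2+2y\ln(8y).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:chains}
Let $x$ be a flow of value $\varphi$, let $Q$ be a set of arcs with $x_a\leqslant\theta$ for all
$a\in Q$, and let $0<\eta\leqslant\theta\leqslant\varphi$. Then $Q$ can be partitioned into at most
\[\frac{16\,\theta\varphi}{\eta^2}\ln\frac{16\,\varphi}{\eta}\]
classes such that for every class $Q'$ there is a flow $x'\leqslant x$ of value at least
$\varphi-\theta$ with $x'_a\leqslant\eta$ for all $a\in Q'$.
\end{lemma}
\begin{proof}
After cancelling flow around cycles we may assume that the support of $x$ is acyclic, and we fix a
topological order of it. For nodes $v$ and $v'$ let $\lambda(v,v')$ be the maximum value of a flow
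from $v$ to $v'$ with respect to the capacities $x_a$, where $\lambda(v,v)=\infty$. By the max-flow
min-cut theorem,
\begin{equation}\label{eq:transitive}
\lambda(v,v'')\geqslant\min\{\lambda(v,v'),\,\lambda(v',v'')\}.
\end{equation}
Let $\gamma=\eta/2$. The arcs $a\in Q$ with $x_a<2\gamma$ form one class, for which we take $x'=x$.
Every other arc of $Q$ lies in one of the sets
\[Q_j=\{a\in Q\ :\ j\gamma\leqslant x_a<(j+1)\gamma\},\qquad 2\leqslant j\leqslant\theta/\gamma.\]
Fix $j$, and put $\alpha=j\gamma$ and $\beta=(j-1)\gamma$. For $a,b\in Q_j$ we write $a\prec b$ if
$\lambda(\head a,\tail b)\geqslant\beta$. This relation is irreflexive because the support of $x$ is
acyclic. It is transitive by~\eqref{eq:transitive}, since $\lambda(\tail b,\head b)\geqslant
x_b\geqslant\beta$. So $\prec$ is a partial order.

We claim that an antichain $a_1,\ldots,a_n$ has at most $\omega(\varphi/\gamma)$ elements. Number
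its arcs according to the topological order of their tails. Split each $a_i$ into two parallel arcs
carrying $\alpha$ and $x_{a_i}-\alpha$ units, and call the first one the $i$-th \emph{marked} arc.
Decompose the resulting flow into $s$-$t$ paths, and let $\alpha w_{ik}$ be the total flow on the
paths on which the $i$-th marked arc is followed by the $k$-th one, with no marked arc in between.
The matrix $W=(w_{ik})$ is strictly upper triangular, and its row and column sums are at most $1$.
On each path all marked arcs but the last one have a successor, hence
$\alpha\sum_{i,k}w_{ik}\geqslant n\alpha-\varphi$. Put $c=\varphi/\alpha\geqslant1$ and
$\delta=1/j$.

Suppose that for some $i<k$ the capacities $W$ admit a flow $f$ of value $1-\delta$ from $i$ to $k$.
For every pair $(l,l')$ with $w_{ll'}>0$, take the paths counted in $w_{ll'}$, keep their segments
from $\head a_l$ to $\tail a_{l'}$, and multiply the flow on these segments by
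$f_{ll'}/w_{ll'}\leqslant1$. For $i<l<k$ join the segments ending at $\tail a_l$ to those starting
at $\head a_l$ through the $l$-th marked arc, which then carries at most $\alpha$ units. The
segments are arc-disjoint pieces of the paths of the decomposition and contain no marked arcs, so no
arc $a$ receives more than $x_a$ units in total. This shows $\lambda(\head a_i,\tail
a_k)\geqslant\alpha(1-\delta)=\beta$, that is, $a_i\prec a_k$, a contradiction. Hence
Lemma~\ref{lem:pair} applies, and the claim follows from $c/\delta=\varphi/\gamma$.

By Dilworth's theorem~\cite{dilworth1950}, $Q_j$ can be partitioned into at most
$\omega(\varphi/\gamma)$ chains, and we take these chains as classes. Let $b_1\prec\cdots\prec b_q$
be one of them. A path decomposition of $x$ shows $\lambda(s,\tail b_1)\geqslant\beta$ and
$\lambda(\head b_q,t)\geqslant\beta$. Thus within the capacities $x$ we can send $\beta$ units from
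each node of the sequence
\[s,\ \tail b_1,\ \head b_1,\ \tail b_2,\ \ldots,\ \head b_q,\ t\]
to the next one, using the arc $b_i$ itself between its two ends. Each of these flows uses only arcs
that lie between its terminals in the topological order, so no arc is used by two of them. Their sum
is a flow $h\leqslant x$ of value $\beta\leqslant\theta$ with $h_{b_i}=\beta$ for all $i$. The flow
$x'=x-h$ has value at least $\varphi-\theta$ and satisfies $x'_{b_i}<2\gamma=\eta$.

The total number of classes is at most
$1+(\theta/\gamma-1)\,\omega(\varphi/\gamma)\leqslant(\theta/\gamma)\,\omega(\varphi/\gamma)$, which
is the stated bound.
\end{proof}

\subsection{General networks}\label{subsec:general}
An application of Lemma~\ref{lem:chains} costs $\theta$ units of flow, so we need flows that are
small on $Q$. As a first step we truncate capacities, as is done for multiroute
flows~\cite{kishimoto1996}.
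\begin{lemma}\label{lem:half}
Let $Q$ be a nonempty set of arcs with $F_a\geqslant\varphi>0$ for all $a\in Q$. Then there is a
feasible flow $x$ of value $\varphi$ with $x_a\leqslant\varphi/2$ for all $a\in Q$.
\end{lemma}
\begin{proof}
Reduce the capacity of every arc $a\in Q$ with $u_a>\varphi/2$ to $\varphi/2$, and consider an
$s$-$t$ cut. If it contains no reduced arc, its capacity is at least $F_0\geqslant\varphi$. If it
contains exactly one reduced arc $a$, its other arcs have capacity at least $F_a\geqslant\varphi$.
If it contains two reduced arcs, these two alone have capacity $\varphi$.
\end{proof}
Lemmas~\ref{lem:chains} and~\ref{lem:half} together retain half of the flow. Half of the remainder
can be recovered in the residual network, and so on.
\begin{lemma}\label{lem:small}
Let $k\geqslant1$ be an integer, let $\sigma=2^{-k}$, and let $Q$ be a set of arcs with
$F_a\geqslant F>0$ for all $a\in Q$. Then $Q$ can be partitioned into $2^{O(k^2)}$ classes such that
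for every class $Q'$ there is a feasible flow $x$ of value $(1-\sigma)F$ with $x_a\leqslant\sigma F$
for all $a\in Q'$.
\end{lemma}
\begin{proof}
Put $\eta=\sigma F/k$ and $D=8k^24^k\ln(16k2^k)$. For $i=0,1,\ldots,k$ we construct a partition of
$Q$ into at most $D^i$ classes, and for every class $Q'$ a feasible flow $x$ of value $(1-2^{-i})F$
with $x_a\leqslant i\eta$ for all $a\in Q'$. The case $i=k$ is the lemma, and for $i=0$ we take one
class and the zero flow.

Let $i<k$, let $Q'$ be a nonempty class with flow $x$, and put $\varphi=2^{-i}F$. The residual
network contains for every $e\in A$ a forward copy $e^+$ of capacity $u_e-x_e$ and a reversed copy
$e^-$ of capacity $x_e$. For $a\in Q'$ let $\tilde x$ be a feasible flow of value $F$ in $N$ with
$\tilde x_a=0$. Sending $\max\{\tilde x_e-x_e,0\}$ units on $e^+$ and $\max\{x_e-\tilde x_e,0\}$
units on $e^-$ gives a feasible residual flow of value $\varphi$ which does not use $a^+$. So
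Lemma~\ref{lem:half} applies to the residual network and the set $\{a^+:a\in Q'\}$.

To the resulting flow we apply Lemma~\ref{lem:chains} with $\theta=\varphi/2\geqslant\eta$. Since
$\varphi/\eta\leqslant k2^k$, this splits $Q'$ into at most $D$ classes. For each such class $Q''$
there is a feasible residual flow $y$ of value at least $\varphi/2$ with $y_{a^+}\leqslant\eta$ for
all $a\in Q''$, and after removing flow along paths its value is exactly $\varphi/2$. The numbers
$x_e+y_{e^+}-y_{e^-}$ form a feasible flow in $N$ of value $(1-2^{-i-1})F$, which is at most
$(i+1)\eta$ on every arc of $Q''$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:partition}]
We may assume $F>0$. Let $k=\lceil\log_2(3/\eps)\rceil$, so that
$\sigma=2^{-k}\leqslant\min\{\eps/3,\,1/4\}$. To each class from Lemma~\ref{lem:small} and its flow
we apply Lemma~\ref{lem:chains} with $\varphi=(1-\sigma)F$, $\theta=\sigma F$ and $\eta=\sigma F/K$.
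This multiplies the number of classes by at most $16K^2\sigma^{-1}\ln(16K/\sigma)$. Every class now
has a feasible flow of value at least $(1-2\sigma)F$ that is at most $\sigma F/K$ on each arc of the
class. Let $S$ consist of at most $K$ of these arcs. In a decomposition of the flow into paths and
cycles, the paths meeting $S$ carry at most $\sigma F$ units, and therefore
$F(S)\geqslant(1-3\sigma)F\geqslant(1-\eps)F$.

The construction has $k+1$ rounds, each with at most $\lvert Q\rvert$ nonempty classes. For each
class it needs polynomially many maximum flow computations, flow decompositions and minimum chain
partitions, and the latter are bipartite matching problems~\cite{fulkerson1956}. All flows can be
chosen as integer multiples of $1/(2^{k+1}kK)$, so the run-time is polynomial.
\end{proof}

\subsection{Planar networks}\label{subsec:planar}
In a planar network the last application of Lemma~\ref{lem:chains} can be replaced by an argument
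that removes the flow from a class completely. It uses the classical description of planar flows by
face potentials~\cite{hassin1981}. The source and the sink need not lie on a common face.
\begin{proposition}\label{prop:planar}
If $N$ is planar, then Proposition~\ref{prop:partition} holds with $r=2^{O(\log^2(2/\eps))}$ and
without the bound on the size of $S$.
\end{proposition}
\begin{proof}
Assume $F>0$, choose $\sigma$ as in the previous proof, and consider a class $Q'$ from
Lemma~\ref{lem:small} with its flow $x$ of value $\varphi=(1-\sigma)F$. Fix a plane embedding, and
let $L(a)$ and $R(a)$ be the faces to the left and to the right of arc $a$. Let $\chi$ be the
incidence vector of a directed $s$-$t$ path. The vector $x-\varphi\chi$ satisfies flow conservation
at all nodes, so it is a linear combination of face boundaries. In other words, there are numbers
$\pi_f$ for the faces $f$ with $x_a-\varphi\chi_a=\pi_{L(a)}-\pi_{R(a)}$ for all arcs $a$. For $\xi$
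on the circle $\mathbb R/\varphi\mathbb Z$ put
\[x^\xi_a=\chi_a+\left\lfloor\frac{\pi_{L(a)}+\xi}{\varphi}\right\rfloor
-\left\lfloor\frac{\pi_{R(a)}+\xi}{\varphi}\right\rfloor
=\left\lfloor\frac{\pi_{R(a)}+\xi+x_a}{\varphi}\right\rfloor
-\left\lfloor\frac{\pi_{R(a)}+\xi}{\varphi}\right\rfloor.\]
By the first expression $x^\xi-\chi$ satisfies flow conservation at all nodes, and by the second one
$x^\xi\geqslant0$. So $x^\xi$ is a flow of value $1$. The second expression also shows that the
integral of $x^\xi$ over the circle is $x$, and that for $a\in Q'$ the set
$I_a=\{\xi:x^\xi_a\neq0\}$ is an interval of length $x_a\leqslant\sigma F$.

Each of these intervals is contained in one of the $1/\sigma-1$ intervals $[j\sigma F,(j+2)\sigma
F]$ of the circle, and we split $Q'$ accordingly. Integrating $x^\xi$ over the complement of the
$j$-th interval gives a feasible flow of value $(1-3\sigma)F$ which vanishes on the $j$-th part.
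\end{proof}
Whether the number of classes can be made independent of $K$ for all networks remains open. From now
on $r$ denotes the bound from Proposition~\ref{prop:partition}, or for planar networks the bound
from Proposition~\ref{prop:planar}, rounded up to an integer. The pigeonhole principle gives the
following consequence.
\begin{corollary}\label{cor:select}
Among any $rK$ arcs with $F_a\geqslant F$ we can find in polynomial time a set $S$ of $K$ arcs with
$F(S)\geqslant(1-\eps)F$.\qed
\end{corollary}

\section{Long time horizons}\label{sec:long}
The algorithms in this section run in time polynomial in the input size and $1/\eps$, with $K$ as
part of the input. Their guarantees contain an additive error term.

\subsection{Unit processing times}\label{subsec:unit}
We may assume $K\leqslant\lvert J\rvert$ and $T\leqslant\lvert J\rvert$, because any further periods
can be left empty and add $F_0$ each to the throughput. By adding dummy jobs on arcs of capacity
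zero, parallel to an existing arc, we then arrange that there are exactly $KT$ jobs. We number them
$a_1,\ldots,a_{KT}$ such that the values $f_j=F_{a_j}$ are non-increasing. Let $S^*_1,\ldots,S^*_T$
be an optimal schedule, numbered such that the values $z_i=F(S^*_i)$ are non-increasing. All $iK$
jobs in $S^*_1\cup\cdots\cup S^*_i$ satisfy $F_a\geqslant z_i$, hence
\begin{equation}\label{eq:sorted}
z_i\leqslant f_{iK}\qquad\text{for }i=1,\ldots,T.
\end{equation}
This bound can almost be attained after shifting the indices by $r$, much as in the linear grouping
technique for bin packing~\cite{vega1981}.
\begin{lemma}\label{lem:greedy}
For $0\leqslant p<q\leqslant T$ we can schedule the jobs $a_{pK+1},\ldots,a_{qK}$ in $q-p$ periods,
in polynomial time, such that the total flow in these periods is at least
$(1-\eps)\sum_{i=p+r}^qz_i$.
\end{lemma}
\begin{proof}
We fill one period for each $i=p+r,\ldots,q$ in turn. Before step $i$ we have scheduled $(i-p-r)K$
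jobs, so at least $rK$ of the jobs $a_{pK+1},\ldots,a_{iK}$ are still available. By
Corollary~\ref{cor:select} and~\eqref{eq:sorted} we find among them a set $S$ of $K$ jobs with
$F(S)\geqslant(1-\eps)f_{iK}\geqslant(1-\eps)z_i$. The jobs left at the end are distributed
arbitrarily over the remaining periods.
\end{proof}
Taking $p=0$ and $q=T$, and using $z_i\leqslant F_0$, we obtain an asymptotic approximation scheme.
\begin{proposition}\label{prop:asymptotic}
For every instance of \textsc{MFASS}, a schedule with throughput at least $(1-\eps)z^*-rF_0$ can be
found in time polynomial in the input size and $1/\eps$. Here $r=O_\eps(K^2\log2K)$ in general, and
$r=O_\eps(1)$ for planar networks.\qed
\end{proposition}

\subsection{Arbitrary processing times}\label{subsec:lengths}
In this subsection only, job $a$ shuts its arc for $p_a$ consecutive periods, where $p_a$ is a
positive integer, and at most $K$ jobs may be in progress in any period. Let
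\[p_{\max}=\max_{a\in J}p_a\qquad\text{and}\qquad U=TF_0-\frac1K\sum_{a\in J}p_a(F_0-F_a).\]
\begin{proposition}\label{prop:formula}
Every schedule has throughput at most $U$. If $\sum_{a\in J}p_a\leqslant K(T-p_{\max}+1)$, then we
can find in polynomial time a schedule with throughput at least
\[U-\bigl(2\eps T+(1+1/\eps)\,r\,p_{\max}\bigr)F_0.\]
\end{proposition}
\begin{proof}
If $S$ is the set of jobs in progress in some period, then $F_0-F(S)\geqslant F_0-F_a$ for all $a\in
S$, and hence $F_0-F(S)\geqslant\frac1K\sum_{a\in S}(F_0-F_a)$. Summing over the periods gives the
upper bound.

For the lower bound assume $F_0>0$, and group the jobs by the value of $\lfloor F_a/(\eps
F_0)\rfloor$. Partition each group into at most $r$ classes as in Section~\ref{sec:partition}, with
$F$ the smallest value $F_a$ in the group. There are at most $(1+1/\eps)r$ classes in total, and a
set $S$ of $K$ jobs from one class satisfies $F(S)\geqslant F_a-2\eps F_0$ for all $a\in S$.
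Consequently,
\begin{equation}\label{eq:pure}
F_0-F(S)\leqslant\frac1K\sum_{a\in S}(F_0-F_a)+2\eps F_0.
\end{equation}
List the jobs class by class, and whenever fewer than $K$ jobs are in progress start the next job
from the list. If the last job starts in period $\tau$, then $K(\tau-1)<\sum_ap_a\leqslant
K(T-p_{\max}+1)$. So all jobs are finished by the end of period $\tau+p_{\max}-1\leqslant T$.

Call a period \emph{mixed} if some job is in progress, but the jobs in progress are not $K$ jobs
from one class. Consider a mixed period $i$ and the first class in the list that has a job in
progress in this period. Either a job from a later class has started or the list is exhausted. In
both cases the last job of the class has started, say in period $\tau'\leqslant i$, and we have
$i<\tau'+p_{\max}$. Thus each class accounts for at most $p_{\max}$ mixed periods. The loss is at
most $F_0$ in a mixed period, zero in a period without jobs, and bounded by~\eqref{eq:pure} in every
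other period. Summing over the periods completes the proof.
\end{proof}
For unit processing times the assumption of Proposition~\ref{prop:formula} is just $\lvert
J\rvert\leqslant KT$, and letting $\eps$ tend to zero slowly as $T$ grows proves~\eqref{eq:formula}.
For planar networks the convergence is uniform in $K$.
\begin{remark}
With unit processing times it is enough to modify a given schedule locally. Cut the horizon into
intervals of at most $\Delta$ periods, using $\lceil T/\Delta\rceil$ intervals, and apply
Proposition~\ref{prop:formula} to the jobs in each of them. Every job moves by less than $\Delta$
periods, and the new throughput is at least $U-(2\eps T+(1+1/\eps)r\lceil T/\Delta\rceil)F_0$.
\end{remark}

\section{An EPTAS for arbitrary networks with fixed $K$}\label{sec:eptas}
We return to unit processing times and to the notation of Section~\ref{subsec:unit}. The additive
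term in Proposition~\ref{prop:asymptotic} may exceed $z^*$ even if $T$ is large, because almost all
of the throughput can come from a few periods. We show that, at a small loss, these periods can be
filled with jobs from the beginning of the sorted list. This leads to Algorithm~\ref{alg:blocks},
which needs the results of Section~\ref{sec:partition} only for its analysis.
\begin{algorithm}[htb]
  \caption{Scheduling blocks of the sorted job list}\label{alg:blocks}
  \begin{tabbing}
    .....\=.....\=.....\=................... \kill \\
$h\leftarrow r\lceil1/\eps\rceil$,\quad $H\leftarrow h+r$\\
Sort the $KT$ jobs such that the values $F_a$ are non-increasing\\
Cut the list into blocks $B_1,B_2,\ldots$ of $HK$ jobs (the last may be shorter)\\
\textbf{for} each block $B$ \textbf{do}\\
\> $Z(\varnothing)\leftarrow0$\\
\> \textbf{for} $i=1,\ldots,\lvert B\rvert/K$ and $X\subseteq B$ with $\lvert X\rvert=iK$ \textbf{do}\\
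\> \> $Z(X)\leftarrow\max\{F(S)+Z(X\setminus S)\ :\ S\subseteq X,\ \lvert S\rvert=K\}$\\
\> Schedule $B$ in $\lvert B\rvert/K$ new periods with total flow $Z(B)$
  \end{tabbing}
\end{algorithm}
\begin{proposition}\label{prop:eptas}
Algorithm~\ref{alg:blocks} returns a schedule with throughput at least $(1-3\eps)z^*$ in time
\[2^{O_\eps(K^3\log2K)}\,\lvert J\rvert\,\lvert V\rvert\,\lvert A\rvert.\]
In particular, for every fixed $K$ the problem \textsc{MFASS} has an EPTAS on arbitrary networks
with arbitrary time horizon.
\end{proposition}
\begin{proof}
The algorithm schedules each block optimally. If $T\leqslant H$ there is only one block, so we
assume $T>H$. We first show that
\begin{equation}\label{eq:first}
Z(B_1)\geqslant(1-\eps)(z_1+\cdots+z_h).
\end{equation}
Of the sets $S^*_1,\ldots,S^*_h$ we keep those that are contained in $B_1$, and we replace the
others one after the other. If $S^*_i$ contains a job $a\notin B_1$, then $z_i\leqslant F_a\leqslant
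f_{HK}$. The sets kept or chosen so far use fewer than $hK$ jobs, so at least $rK$ jobs of $B_1$ are
unused. By Corollary~\ref{cor:select} these contain a set $S$ of $K$ jobs with
$F(S)\geqslant(1-\eps)f_{HK}\geqslant(1-\eps)z_i$, and we take $S$ in place of $S^*_i$. In the end
we have $h$ disjoint subsets of $B_1$ of size $K$. Completing them arbitrarily to a schedule for
$B_1$ proves~\eqref{eq:first}.

For $b\geqslant1$ with $bH<T$ we bound $Z(B_{b+1})$ by Lemma~\ref{lem:greedy} with $p=bH$ and
$q=\min\{(b+1)H,T\}$. Put $z_i=0$ for $i>T$. Together with~\eqref{eq:first} we see that the
throughput is at least $(1-\eps)(z^*-E_1-E_2)$, where
\[E_1=\sum_{i=h+1}^{H}z_i\qquad\text{and}\qquad E_2=\sum_{b\geqslant1}\ \sum_{i=bH+1}^{bH+r-1}z_i.\]
Since the values $z_i$ are non-increasing,
\[E_1\leqslant\frac rh\sum_{i=1}^hz_i\leqslant\eps z^*\qquad\text{and}\qquad
E_2\leqslant\sum_{b\geqslant1}\frac rH\sum_{i=(b-1)H+1}^{bH}z_i\leqslant\eps z^*.\]
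So the throughput is at least $(1-\eps)(1-2\eps)z^*\geqslant(1-3\eps)z^*$.

In the run-time bound, $J$ and $A$ refer to the instance without dummy jobs. Sorting needs $\lvert
J\rvert$ maximum flow computations, as the dummy jobs have $F_a=F_0$ and can be put first. There are
at most $T\leqslant\lvert J\rvert$ blocks, and each of them needs at most $2^{HK}$ maximum flow
computations and $2^{O(HK)}$ further steps. A maximum flow can be found in time $O(\lvert
V\rvert\lvert A\rvert)$~\cite{king1994,orlin2013}, and $HK=O_\eps(K^3\log2K)$.
\end{proof}
For fixed $\eps$ the run-time remains polynomial as long as $K^3\log2K=O(\log\lvert A\rvert)$.

\section{Hardness for unbounded $K$}\label{sec:hardness}
We finish by showing that, unless P${}={}$NP, the run-time in Proposition~\ref{prop:eptas} cannot be
made polynomial in $K$, and the additive term in Proposition~\ref{prop:asymptotic} cannot be dropped
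for general networks. We adapt the reduction that Chakrabarty \emph{et al.}~\cite{chakrabarty2015}
used for capacitated network design. The job limit takes over the role of the budget.

An instance of \textsc{Label Cover} consists of a bipartite graph $(X\cup Y,E)$, a label set
$\Sigma$ and a relation $R_e\subseteq\Sigma\times\Sigma$ for every edge $e$. A labelling of the
nodes \emph{satisfies} $e$ if the pair of labels at its ends belongs to $R_e$. For every $\delta>0$
it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which
at most $\delta\lvert E\rvert$ edges can be satisfied, even if nodes on the same side have the same
degree~\cite{arora1998,feige1998,raz1998}.
\begin{proposition}\label{prop:hardness}
If $K$ is part of the input, it is NP-hard to approximate \textsc{MFASS} within any constant ratio,
even for acyclic networks, $T=2$ and $K=\lvert J\rvert/2$.
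\end{proposition}
\begin{proof}
Take a \textsc{Label Cover} instance as above. Replace each node of $X$ by $\lvert Y\rvert$ copies
and each node of $Y$ by $\lvert X\rvert$ copies, and join all copies of adjacent nodes by edges with
the original relation. Choosing a random copy of each node shows that the maximum fraction of
satisfied edges does not change. So we may assume that $\lvert X\rvert=\lvert Y\rvert=n$ and that
all nodes have degree $d$. We may also assume $\lvert\Sigma\rvert\geqslant3$. Let
$L=2n(\lvert\Sigma\rvert-2)$. The network has the following arcs:
\begin{itemize}
\item a path of $L$ arcs of capacity $nd$ from $s$ to a node $s'$,
\item arcs $(s',x)$ and $(y,t)$ of capacity $d$ for $x\in X$ and $y\in Y$,
\item \emph{label arcs} $(x,x_i)$ and $(y_i,y)$ of capacity $d$ for $x\in X$, $y\in Y$ and
  $i\in\Sigma$,
\item \emph{unit arcs} $(x_i,y_j)$ of capacity $1$ for $e=xy\in E$ and $(i,j)\in R_e$.
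\end{itemize}
The jobs are the arcs of the path and the label arcs, so $\lvert J\rvert=2L+4n$. With $T=2$ and
$K=L+2n$, exactly $K$ arcs of $J$ are open in each period. In at least one period an arc of the path
is shut and the flow is zero. If the flow in the other period is positive, then the whole path and
exactly $2n$ label arcs are open in that period.

If some labelling satisfies all edges, then opening its label arcs together with the path gives
throughput $nd$. Conversely, consider a schedule with throughput $\rho nd>0$ and its period with
positive flow. Call a node of $X\cup Y$ \emph{heavy} if more than $4/\rho$ of its label arcs are
open. There are at most $\rho n/2$ heavy nodes, and each carries at most $d$ units. Hence at least
$\rho nd/2$ unit arcs join open labels of two nodes that are not heavy. At every node with an open
label choose one of these labels, uniformly and independently, and label the other nodes
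arbitrarily. For each of the unit arcs just counted, both labels are chosen with probability at
least $\rho^2/16$, and these events are disjoint for unit arcs belonging to the same edge. So some
labelling satisfies at least $\rho^3nd/32$ edges. If at most $\delta nd$ edges can be satisfied, it
follows that $z^*\leqslant(32\delta)^{1/3}nd$. Since $\delta$ can be any positive constant, the
proposition follows.
\end{proof}

\end{document}
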